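# Iterating the weighted kernel estimator of a component density in a two-class mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mixture of the uniform density and an unknown density $f$, a weighted kernel estimator of $f$ produces new weights, so it can be iterated. We determine what the iterations cost. For Hölder smoothness $\beta\le2$, bandwidth $h$ and $m$ iterations started from the exact weights, the maximal pointwise quadratic risk has order $\min\{(mh^2)^\beta,h^{4\beta/(\beta+2)}\}+1/(nh)$, uniformly in $m$. The classical rate is therefore kept only when $m$ stays bounded. When all initial weights equal one, the best rate over deterministic $m$ and $h$ is $n^{-4\beta/(5\beta+2)}$. A bandwidth selected point by point restores the usual adaptive rate, with a single sample and no preliminary density estimator.

## 1 Introduction

Let $X_1,\dots,X_n$ be independent variables with density
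$$g(x)=\theta+(1-\theta)f(x),\qquad x\in[0,1],\tag{1}$$
where the proportion $\theta$ and the density $f$ are unknown. In multiple testing, the $X_i$ are $p$-values, $f$ is their density under the alternative, and $\theta/g$ is the local false discovery rate.

Chagny, Channarond, Hoang and Roche [2] estimate $f$ by a kernel estimator in which $X_i$ has weight $(1-\tilde\theta/\hat g(X_i))/(1-\tilde\theta)$. The preliminary estimators $\tilde\theta$ and $\hat g$ come from a second sample. Their output $\hat f$ gives a new estimate $\tilde\theta+(1-\tilde\theta)\hat f$ of $g$, and hence new weights. This raises the question studied here: *how does the risk depend on the number of times the weights are updated, and can updating replace the preliminary estimator of $g$?*

Earlier work concerns the two extremes. For a single step, Nguyen and Matias [10] obtain the rate $n^{-2\beta/(2\beta+1)}$, and [2] obtains it adaptively up to a logarithm. Robin *et al.* [12] iterate a normalized version of the weights and prove that the algorithm converges for a fixed sample; see also [5]. Nguyen and Matias note that the statistical properties of this algorithm are unknown, and propose the one-step estimator as a proxy for it. Related smoothed likelihood algorithms are studied in [10, 13] and, with convergence rates in other mixture models, in [3, 15]. We know of no published risk bound in model (1) for more than one update.

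Our main result, Theorem 2, gives the exact order of the maximal risk as a function of $n$, the bandwidth, the number of iterations and the accuracy of the initial weights. It shows that one step is not a proxy for many. For $\beta=2$, the best rate passes from $n^{-4/5}$ to $n^{-2/3}$ as the number of iterations grows. The loss occurs where $f$ is small. There each update smooths the previous estimate once more, while the data pull it back only at a speed proportional to $f$. Theorem 1 quantifies this at each point, and Theorem 3 uses it to remove the loss.

The proofs compare the iterates with explicit barriers. We borrow blow-up barriers from Keller and Osserman [6, 11], and the correction of a test function for fast oscillations from homogenization [4]. The selection rule is of Lepski's type [8].

Section 2 defines the estimators and gives the local risk bound. Section 3 contains the exact rates, and Section 4 the adaptive procedure. All proofs are in Section 5.

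## 2 Collection of iterated kernel estimators

### 2.1 Construction of the estimators

Put $u=(1-\theta)f$ and $\tau=u/g=1-\theta/g$. The functions $g,u,\tau$ are set to zero outside $[0,1]$. Let $P_n$ be the empirical measure and $K_h=K(\cdot/h)/h$. Given an estimator $\tilde\theta$ and initial weights $\hat\tau_0:\mathbb R\to[0,1]$, define for $m\ge1$
$$\hat u_m(x)=\frac1n\sum_{i=1}^n\hat\tau_{m-1}(X_i)K_h(x-X_i),\qquad \hat\tau_m=\frac{\hat u_m}{\tilde\theta+\hat u_m},\qquad \hat f_m=\frac{\hat u_m}{1-\tilde\theta}.\tag{2}$$
If $\hat g\ge\tilde\theta$ and $\hat\tau_0=1-\tilde\theta/\hat g$, then $\hat f_1$ is the estimator of [2]. As in [2], and unlike [12], the weights are not normalized. The *flat start* $\hat\tau_0\equiv1$ uses no preliminary estimator of $g$.

The next lemma is a standard property of monotone concave maps; compare [7, 12].

**Lemma 1.** *Let $K\ge0$. From the flat start, $\hat\tau_m$ decreases to a fixed point $\hat\tau_\infty$ of (2). Every start that is positive at the observations has the same limit.*

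The index $m=\infty$ always refers to the limit from the flat start.

### 2.2 Risk bounds of the estimators

Fix $\delta\in(0,1/2)$. We use the following assumptions.

- **(A1)** $\theta\in[\delta,1-\delta]$, $\tilde\theta\in[\delta/2,1-\delta/2]$, and $g\le B$.
- **(A2)** $K$ is an even probability density, supported in $[-1,1]$ and nonincreasing on $[0,1]$. It is Lipschitz on $\mathbb R$, and $K'$ has bounded variation.
- **(A3)** For some $\beta\in[0,2]$, $L\ge0$, $0<D\le\min(x_0,1-x_0)$ and $b_0\in\mathbb R$,
$$|u(x)-u(x_0)-b_0(x-x_0)|\le L|x-x_0|^\beta\quad\text{for }|x-x_0|\le D.$$
- **(A4)** $f$ vanishes on $[1-\delta,1]$, and $\tilde\theta$ is Storey's estimator [14], $\#\{i:X_i\ge1-\delta\}/(n\delta)$, truncated to $[\delta/2,1-\delta/2]$.

The triangular and Epanechnikov kernels satisfy (A2). The support condition in (A4) is the identifiability condition of [2].

Write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, and $\Delta=|\tilde\theta-\theta|$. Under (A4), Hoeffding's inequality gives $\mathbb P(\Delta>t)\le2\exp(-2n\delta^2t^2)$. The accuracy of the start on an interval $I$ is measured by
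$$\varepsilon^\pm=\sup_I(\hat\tau_0-\tau)_\pm,\qquad\varepsilon_m=\varepsilon^-+\min(\varepsilon^+,1/m).$$
No independence between $\hat\tau_0$, $\tilde\theta$ and the sample is required.

**Theorem 1.** *Assume (A1)–(A3), and let $I=[x_0-D,x_0+D]$. For $s\ge1$, put $\nu=s/(nh)$ and*
$$r_s=\min\Big\{\frac{Lh^\beta}{\tau(x_0)^{\beta/2}},\,(Lh^\beta)^{\frac2{\beta+2}}\Big\}+\tau(x_0)^{1/4}\nu^{1/2}+\nu^{2/3}+\frac{h^2}{D^2},$$
*where the first entry of the minimum is ignored if $\tau(x_0)=0$. With probability at least $1-Ce^{-s}$, simultaneously for all $0\le m\le\infty$,*
$$\sup_{|x-x_0|\le2h}|\hat\tau_m(x)-\tau(x)|\le C(r_s+\Delta+\varepsilon_m).\tag{3}$$
*If $nh\ge1$ and $m\ge1$, then*
$$\|\hat f_m(x_0)-f(x_0)\|_2\le C\big(r_1+\|\Delta\|_4+\|\varepsilon_m\|_4\big).\tag{4}$$
*The constant $C$ depends only on $K$, $\delta$ and $B$.*

Where $\tau(x_0)$ is not too small, the first two terms of $r_1$ are the bias and standard deviation of a kernel estimator with bandwidth $h/\sqrt{\tau(x_0)}$. This resembles Abramson's square root law [1], although $h$ is constant here. Where $f$ vanishes, the stochastic term improves from $(nh)^{-1/2}$ to $(nh)^{-2/3}$. Finally, initial weights that are too large are forgotten at speed $1/m$.

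## 3 Convergence rates and number of iterations

Let $\mathcal P$ be the set of pairs $(\theta,f)$ such that $\theta\in[\delta,1-\delta]$, the density $f$ vanishes on $[1-\delta,1]$, and $f$ belongs to the usual Hölder class $\Sigma(\beta,L)$. Fix nondegenerate compact intervals $J$ and $I\subset(0,1-\delta)$, with $J$ in the interior of $I$. Define
$$\mathcal R_{m,h}=\sup_{\mathcal P}\sup_{x\in J}\mathbb E\big[(\hat f_m(x)-f(x))^2\big],\qquad\bar\varepsilon_m=\sup_{\mathcal P}\|\varepsilon^-\|_8+\min\Big(\sup_{\mathcal P}\|\varepsilon^+\|_8,\frac1m\Big),$$
$$\rho_{m,h}=\min\Big\{(mh^2)^{\beta/2},\,h^{\frac{2\beta}{\beta+2}}\Big\}+\frac1{\sqrt{nh}}.$$
The start may depend on $(\theta,f)$, so that the exact weights $\hat\tau_0=\tau$ are covered.

**Theorem 2.** *Assume (A2) and (A4). Let $0<\beta\le2$, and let $L$ be large enough. There are constants $c,C>0$, independent of $n$, $m$, $h$ and the start, such that the following holds for $C/n\le h\le c$ and $1\le m\le\infty$.*

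1. *For every start, $\mathcal R_{m,h}\le C(\rho_{m,h}+\bar\varepsilon_m)^2$.*
2. *For every start with $\bar\varepsilon_m\le c\rho_{m,h}$, we have $\mathcal R_{m,h}\ge c\rho_{m,h}^2$.*
3. *For the start $\hat\tau_0=\min(\tau+\varepsilon,1)$, where $\varepsilon\in[0,1]$,*
$$\mathcal R_{m,h}\asymp\min\Big\{(mh^2)^\beta,\,h^{\frac{4\beta}{\beta+2}}\Big\}+\frac1{nh}+\min\Big\{\varepsilon^2,\frac1{m^2}\Big\}.$$

Part 3 contains the exact weights ($\varepsilon=0$) and the flat start ($\varepsilon=1$). In the next statement, $h$ ranges over the bandwidths allowed in Theorem 2.

**Corollary 1.** *Under the same assumptions, the following holds as $n\to\infty$.*

(a) *From the exact weights, uniformly in $m$,*
$$\inf_h\mathcal R_{m,h}\asymp\min\Big\{(\sqrt m/n)^{\frac{2\beta}{2\beta+1}},\;n^{-\frac{4\beta}{5\beta+2}}\Big\}.$$

(b) *Suppose $\bar\varepsilon_0=O((\log n/n)^{\beta/(2\beta+1)})$, the usual sup-norm rate. Then $\inf_h\mathcal R_{m,h}=O((\log n/n)^{2\beta/(2\beta+1)})$ if and only if $m=O(\log^2n)$.*

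(c) *From the start of part 3,*
$$\inf_{m,h}\mathcal R_{m,h}\asymp n^{-\frac{2\beta}{2\beta+1}}+\min\Big\{\varepsilon^2,\;n^{-\frac{4\beta}{5\beta+2}}\Big\},$$
*and this order is attained with $m=1$ or $m=\infty$.*

By (b), the rate proved in [2] survives about $\log^2n$ updates and no more. By (c), stopping at an intermediate stage never improves the order of the risk. In particular, no deterministic $m$ and $h$ make the flat start rate-optimal.

Kernels of higher order are used in [2] to treat $\beta>2$. They take negative values, so our upper bounds do not apply to them. They cannot, however, make a fixed point optimal in sup norm.

**Proposition 1.** *Assume (A4). Let $K$ be Lipschitz and supported in $[-1,1]$, with $\int K=1$ and $K'$ of bounded variation. Let $k\ge1$ be the first index with $\int x^kK(x)\,dx\ne0$. Let $\beta>0$, let $L$ be large enough, and suppose $h\to0$ and $nh\to\infty$. There are $c>0$ and $(\theta,f_n)\in\mathcal P$ such that, for large $n$, with probability at least $1/2$, every fixed point $\hat f$ of (2) satisfies*
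$$\sup_J|\hat f-f_n|\ge c\Big(h^{\frac{k\beta}{k+\beta}}+(nh)^{-1/2}\Big).$$

Thus a fixed point does no better than if the smoothness were $k\beta/(k+\beta)$, which is always less than $\beta$.

## 4 Adaptive pointwise estimation

Theorem 1 suggests taking $h$ proportional to $\sqrt{\tau(x_0)}$. The following rule does this automatically.

Use the flat start and any $m\in[\sqrt n,\infty]$. Write $\hat\tau^h$ and $\hat f^h$ for the values of $\hat\tau_m(x_0)$ and $\hat f_m(x_0)$ obtained with bandwidth $h$. Let $\mathcal H_n$ be the set of numbers $2^{-j}$, $j\ge0$, that are at least $\log n/n$. Put
$$\nu_h=\frac{\log n}{nh},\qquad\hat V_h=(\hat\tau^h)^{1/4}\nu_h^{1/2}+\nu_h^{2/3},$$
$$\hat h=\max\big\{h\in\mathcal H_n:\ |\hat\tau^h-\hat\tau^{h'}|\le\kappa\hat V_{h'}\text{ for all }h'\in\mathcal H_n,\ h'\le h\big\}.$$

**Theorem 3.** *Assume (A1), (A2) and (A4), and let $\kappa\ge\kappa_0(K,\delta,B)$. If (A3) holds with $\beta\in(0,2]$, then*
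$$\mathbb E\big[(\hat f^{\hat h}-f(x_0))^2\big]\le C\Big(\frac{\log n}n\Big)^{\frac{2\beta}{2\beta+1}}.$$
*If $f$ vanishes on $[x_0-D,x_0+D]\subset[0,1]$, the bound improves to $C\log n/n$. The constant $C$ depends only on $K,\delta,B,\kappa,\beta,L$ and $D$.*

For $\beta\le2$ this is the rate of [2]. It is obtained here by a nonnegative estimator, from one sample and without a preliminary estimator of $g$.

## 5 Proofs

Write $\xi=P_n-g\,dx$. We use two elementary facts. First, if $F$ has bounded variation and vanishes outside an interval $H$, then for every signed measure $\mu$,
$$\Big|\int F\,d\mu\Big|\le\mathrm{TV}(F)\sup_{H'\subset H}|\mu(H')|,\tag{5}$$
where $H'$ ranges over intervals. Second, for $s\ge1$, with probability at least $1-Ce^{-s}$,
$$\sup_{H'\subset H}|\xi(H')|\le C\big(\sqrt{|H|s/n}+s/n\big).\tag{6}$$
To obtain (6), apply Bernstein's inequality to the number of points in $H$, and then the Dvoretzky–Kiefer–Wolfowitz inequality [9] conditionally on that number.

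Define
$$\Omega(x)=h^{-1}\sup_{H\subset[x-2h,x+2h]}|\xi(H)|,\qquad\Pi(x)=1+h^{-1}P_n([x-2h,x+2h]).$$
For $nh\ge1$, (6) gives $\|\Omega(x)\|_p\le C_p(nh)^{-1/2}$ and $\|\Pi(x)\|_p\le C_p$.

The next two results are proved in Section 5.6. The second is deterministic.

**Lemma 2.** *Assume (A2). There is a signed measure $N$, with $\int(1+|x|)\,d|N|<\infty$, such that $N*(K-\delta_0)=K''$, where $\delta_0$ is the Dirac mass. Moreover, for $k\ge1$,*
$$\int|(K^{*k})'(z)|\,(1+z^2/k)\,dz\le C/\sqrt k.$$

**Proposition 2.** *Assume (A1) and (A2). Let $0<r\le\lambda$ with $|\lambda-\tau(x_0)|\le r$. Put $\ell=h/\sqrt\lambda$ and $d=h/\sqrt r$. Suppose that $W=[x_0-d,x_0+d]\subset[0,1]$ and that:*

(a) *for some $b$, $\ |g(x_0+td)-g(x_0)-bt|\le r+\lambda t^2$ for $|t|\le1$;*

(b) *$|\xi(H)|\le r(\ell+y)$ for every $y\le d$ and every interval $H\subset[x_0-y,x_0+y]$.*

*Then, with $\varepsilon_m$ computed on $W$, for all $m$ and all $|x-x_0|\le2h$,*
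$$|\hat\tau_m(x)-\tau(x)|\le C(r+\Delta+\varepsilon_m).\tag{7}$$
*If in addition $g=\theta$ and $\hat\tau_0\ge\varepsilon$ on $W$, and $r=\lambda\le c$, then for $1\le m<\infty$,*
$$\hat\tau_m(x_0)\ge c\,e^{-Cm(r+\Delta)}\min(\varepsilon,1/m).\tag{8}$$
*The constants depend only on $K$, $\delta$ and $B$.*

### 5.1 Proof of Theorem 1

Take $r=C_1r_s$, with $C_1\ge1$ large, and $\lambda=\max(\tau(x_0),r)$. We may assume $r\le1$, since otherwise (3) is trivial. Then $d\le D$ and $s\le nh\le n\ell$.

We have $L\ell^\beta=Lh^\beta\lambda^{-\beta/2}\le r$. This follows from $\lambda\ge\tau(x_0)$ if the minimum in $r_s$ is its first entry, and from $\lambda\ge r$ otherwise. Hence
$$L|td|^\beta\le r(1+t^2d^2/\ell^2)=r+\lambda t^2,$$
which gives (a).

Apply (6) to the intervals $[x_0-2^j\ell,x_0+2^j\ell]$, $j\ge0$, with $2^js$ in place of $s$. With probability at least $1-Ce^{-s}$, we obtain $|\xi(H)|\le C\sqrt{s/(n\ell)}\,(\ell+y)$ for all $y$ and all $H\subset[x_0-y,x_0+y]$. Since
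$$\sqrt{s/(n\ell)}=\nu^{1/2}\lambda^{1/4}\le2C_1^{-3/4}r,$$
condition (b) holds when $C_1$ is large. Proposition 2 yields (3).

As $r_s\le sr_1$, the left side of (3) has $L^p$ norm at most $C_p(r_1+\|\Delta\|_p+\|\varepsilon_m\|_p)$. Finally,
$$(1-\tau)(\hat u_m-u)=(\tilde\theta-\theta)\hat\tau_m+(\theta+\hat u_m)(\hat\tau_m-\tau),$$
with $1-\tau\ge\delta/B$ and $\hat u_m\le C\Pi$. The Cauchy–Schwarz inequality gives (4). ∎

### 5.2 Proof of Theorem 2

It suffices to treat finite $m$. The case $m=\infty$ follows by dominated convergence, because the densities used in the lower bounds do not depend on $m$ once $m$ is large.

Put $\gamma=(nh)^{-1/2}$ and $D=\frac12\operatorname{dist}(J,I^c)$. Theorem 1 applies, with this $D$, at every point within distance $D$ of $J$. Since $\|\Delta\|_p\le C_p\sqrt h\,\gamma$, we may bound $\hat u_m-u$ in place of $\hat f_m-f$. Note also that
$$h^{\frac{2\beta}{\beta+2}}\le\max\{(mh^2)^{\beta/2},1/m\},\tag{9}$$
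because the left side is a weighted geometric mean of the two entries.

Let $\bar u$ be affine and $v_j=\hat u_j-\bar u$. From $\hat u_j=\hat\tau_j(\tilde\theta+\hat u_j)$ and $K_h*\bar u=\bar u$, we get for $j\ge1$
$$v_{j+1}=K_h*\big[(1-\hat\tau_j)v_j+\hat\tau_j(g-\tilde\theta-\bar u)\big]+K_h*(\hat\tau_j\xi).\tag{10}$$

To control the last term, let $\lambda\in[0,1]$ and $Z_j(x)=\sup_{|y-x|\le2h}|\hat\tau_j(y)-\lambda|$. Suppose that $\lambda=0$, or that $g$ is constant on $[x-2h,x+2h]$. Differentiating (2) and using (5) gives
$$h\sup_{|y-x|\le h}|\hat u_j'(y)|\le C(Z_{j-1}\Pi+\lambda\Omega)(x).\tag{11}$$
Since $|\hat\tau_j'|\le|\hat u_j'|/\tilde\theta$, a second use of (5) gives
$$\big|K_h*((\hat\tau_j-\lambda)\xi)\big|\le C(Z_j+Z_{j-1}\Pi+\lambda\Omega)\,\Omega\quad\text{at }x.\tag{12}$$

**Upper bound.** Fix $x_0\in J$ and put $\gamma_1=(mh^2)^{\beta/2}+\gamma+\bar\varepsilon_m$. In view of (4), it remains to bound the error by $C\gamma_1$. This follows from (4) if $\tau(x_0)\ge1/m$, and from (4) and (9) if $\gamma_1\ge1/m$.

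Assume therefore that $\tau(x_0)$ and $\gamma_1$ are both less than $1/m$. Then $\bar\varepsilon_j\le\gamma_1$ for all $j\ge0$. Take $\lambda=0$ in $Z_j$, and set
$$\bar u(x)=u(x_0)+b_0(x-x_0),\qquad\pi(x)=1+\frac{(x-x_0)^2}{mh^2}.$$
We have $|x-x_0|^\beta\le\gamma_1\pi(x)$. Near $x_0$, nonnegativity of $u(2x_0-x)$ gives $u(x)\le2u(x_0)+2L|x-x_0|^\beta$. Theorem 1 and (9) now show that
$$\|Z_j(x)\|_8\le C\pi(x)/m,\qquad\|g(x)-\tilde\theta-\bar u(x)\|_4\le C\gamma_1\pi(x),\qquad\|v_1(x)\|_2\le C\gamma_1\pi(x).$$
The last bound uses $v_1=K_h*((\hat\tau_0-\tau)P_n)+K_h*(\tau\xi)+K_h*(u-\bar u)$. All three bounds hold on the whole line, since $\gamma_1\pi(x)\ge(x-x_0)^2$ makes them trivial for $|x-x_0|\ge D$.

As $0\le\hat\tau_j\le1$, (10) and (12) give
$$\|v_{j+1}(\cdot)\|_2\le K_h*\|v_j(\cdot)\|_2+C\gamma_1\pi^2/m.$$
The fourth moment of $K_h^{*j}$ is at most $C(jh^2)^2$, so $K_h^{*j}*\pi^2(x_0)\le C$ for $j\le m$. Iterating gives $\|v_m(x_0)\|_2\le C\gamma_1$. This proves part 1.

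**Preparation for the lower bounds.** Let $x_0$ be the midpoint of $J$ and $\theta=1/2$. Fix smooth densities $f_0$ and $f_1$ vanishing on $[1-\delta,1]$, with $f_0=0$ on $I$ and $f_1$ equal to a positive constant on $I$. For a small constant $c_1\le1/2$, put
$$k=\big\lceil c_1\min(m,h^{-\frac{2\beta}{\beta+2}})\big\rceil,\qquad a=(kh^2)^{\beta/2},\qquad w=c_1h\sqrt k.$$
For small $h$ we have
$$a+\gamma\asymp\rho_{m,h},\qquad a\ge h^2,\qquad ka\le2c_1,\qquad m-k\ge\lfloor m/2\rfloor.$$

**Part 2 when $a\ge\gamma$.** By taking $c$ small, we may assume $\bar\varepsilon_m\le a$. Let $\psi$ be smooth and supported in $[-1,1]$, with $0\le\psi\le\psi(0)=1$. Take
$$u(x)=a\,\psi\Big(\frac{x-x_0-w}w\Big)\quad\text{on }I,$$
and complete it outside $I$ by a multiple of $f_0$. As $a/w^\beta=c_1^{-\beta}$, this defines an element of $\mathcal P$ when $L$ is large. The constants $C$ in this step depend on neither $c_1$ nor $L$.

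Apply Theorem 1 with exponent $0$ and constant $a$ in (A3). Take $\lambda=0$ and $\pi(x)=1+(x-x_0)^2/(kh^2)$. For $j\ge m-k$ we have $\bar\varepsilon_j\le3\bar\varepsilon_m$, so
$$\|Z_j(x)\|_8+\|\hat u_{j+1}(x)\|_4\le Ca\,\pi(x).$$
Again this is trivial for $|x-x_0|\ge D$. By (10) with $\bar u=0$ and (12), the function $\varrho_j=\hat u_{j+1}-K_h*\hat u_j$ satisfies $\|\varrho_j\|_2\le Ca^2\pi^2$ for $j>m-k$. Write
$$\hat u_m=F+\sum_{j=m-k+1}^{m-1}K_h^{*(m-1-j)}*\varrho_j,\qquad F=K_h^{*(k-1)}*\hat u_{m-k+1}.$$
On $[x_0,x_0+w]$, the sum has $L^2$ norm at most $Cka^2$. On the same interval $\|F'\|_2\le Ca/(h\sqrt k)$, by Lemma 2 if $k\ge2$ and by (11) if $k=1$. Therefore
$$\|\hat u_m(x_0+w)-\hat u_m(x_0)\|_2\le Ca(c_1+ka)\le a/2$$
for a suitable $c_1$. But $u(x_0+w)-u(x_0)=a$. The error at one of these two points thus has $L^2$ norm at least $a/4$.

**Part 2 when $a<\gamma$.** Take $f=f_1$, $\lambda=\tau(x_0)>0$ and $\bar u\equiv u(x_0)$. Set $v_0=0$, and define $\varrho_j$ by
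$$v_{j+1}=(1-\lambda)K_h*v_j+\lambda K_h*\xi+\varrho_j.$$
We have $\|\varrho_j\|_2\le C$ everywhere. Since $h^2\le\gamma$, Theorem 1 gives $\|Z_j(x)\|_8\le C(\gamma+\bar\varepsilon_j)$ for $|x-x_0|\le D$, and hence $\|v_{j+1}(x)\|_4\le C(\gamma+\bar\varepsilon_j)$. For $|x-x_0|\le D/2$, (10) and (12) then give
$$\|\varrho_0\|_2\le C\bar\varepsilon_0,\qquad\|\varrho_j\|_2\le C\big((\gamma+\bar\varepsilon_{j-1})^2+n^{-1/2}\big)\quad(j\ge1).$$
Iterate the recursion, using $\bar\varepsilon_j\le(m-j+1)\bar\varepsilon_m$. With
$$G=\lambda\sum_{i=1}^m(1-\lambda)^{i-1}K_h^{*i},$$
we obtain
$$\|v_m(x_0)-G*\xi(x_0)\|_2\le C\big(\gamma^2+n^{-1/2}+\bar\varepsilon_m+(1-\lambda)^{D/(2h)}\big).$$
The right side is an arbitrarily small multiple of $\gamma$ when $h$, $\gamma$ and $\bar\varepsilon_m/\gamma$ are small. On the other hand, $G\ge\lambda K_h$ and $\int G\le1$, so
$$\operatorname{Var}\big(G*\xi(x_0)\big)\ge\frac1n\Big(\frac{\theta\lambda^2}h\int K^2-B^2\Big)\ge c\gamma^2.$$
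This completes part 2.

**Part 3.** Here $\bar\varepsilon_m\le\min(\varepsilon,1/m)$. Parts 1 and 2 settle everything except the lower bound when $\min(\varepsilon,1/m)>c\rho_{m,h}$. In that case take $f=f_0$.

By Section 5.1, with probability at least $1/2$, Proposition 2 applies with $r=\lambda\le C(\gamma^{4/3}+h^2)$, and also $\Delta\le Cn^{-1/2}$. On this event $m(r+\Delta)\le Cm\rho_{m,h}\le C$. By (8),
$$\hat f_m(x_0)\ge\tilde\theta\,\hat\tau_m(x_0)\ge c\min(\varepsilon,1/m),$$
whereas $f(x_0)=0$. ∎

### 5.3 Proof of Corollary 1

The minimum over $h$ of $(mh^2)^\beta+1/(nh)$ has order $(\sqrt m/n)^{2\beta/(2\beta+1)}$. The minimum of $h^{4\beta/(\beta+2)}+1/(nh)$ has order $n^{-4\beta/(5\beta+2)}$. This proves (a).

For (b), sufficiency follows from part 1 of Theorem 2. If $m/\log^2n\to\infty$ along a subsequence, then $\inf_h\rho_{m,h}/(\log n/n)^{\beta/(2\beta+1)}\to\infty$ along it, and part 2 applies.

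For (c), suppose first that $\varepsilon\le1/m$. The risk is then at least of order $\varepsilon^2+n^{-2\beta/(2\beta+1)}$, which one step attains. If $\varepsilon>1/m$, then (9) shows that the risk is at least of order $n^{-4\beta/(5\beta+2)}$, which $m=\infty$ attains. ∎

### 5.4 Proof of Proposition 1

Let $x_0,\theta,f_0,f_1,\psi$ be as in Section 5.2. Put $\gamma=(nh)^{-1/2}$ and $a=h^{k\beta/(k+\beta)}$. For a fixed point $(\hat u,\hat\tau)$, let $E=\sup_J|\hat u-u|+\Delta$. Since $\Delta=o_P(\gamma)$, it suffices to bound $E$ from below. We may assume $E\le\max(a,\gamma)$, and then $|\hat\tau-\tau|\le CE$ on $J$. The $O_P$ and $o_P$ terms below do not depend on the fixed point.

If $a\le\gamma$, take $f=f_1$. At $x_0$,
$$\tau K_h*\xi=\hat u-u-K_h*((\hat\tau-\tau)P_n).$$
Hence $|K_h*\xi(x_0)|\le CE\,\Pi(x_0)$, and the central limit theorem gives the claim.

If $a>\gamma$, put $w=a^{1/\beta}$ and $\eta=h/w$, so that $\eta^k=a$. Take $u=a\psi((\cdot-x_0)/w)$ on $I$, completed by a multiple of $f_0$. Integrate the identity
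$$\hat u-K_h*\hat u=K_h*\big[\hat\tau(g-\tilde\theta-\hat u)\big]+K_h*(\tau\xi)+K_h*((\hat\tau-\tau)\xi)$$
against $\zeta=w^{-1}\psi^{(k)}((\cdot-x_0)/w)$.

By Taylor's formula, the left side has absolute value at least $\eta^k(ca-CE)=ca^2-CaE$. The first term on the right contributes at most $CaE$. The second contributes $O_P(a(nw)^{-1/2})=o_P(a^2)$. Differentiating (2) gives
$$h|\hat\tau'|+h|\tau'|\le C(E\Pi+a\Omega+a\eta)$$
on the $h$-neighbourhood of each point in the support of $\zeta$. By (5), the third term therefore contributes at most
$$C\int|\zeta|\,(E\Pi+a\Omega+a\eta)\,\Omega=E\cdot O_P(a)+o_P(a^2).$$
Thus $a^2\le E\cdot O_P(a)+o_P(a^2)$, which proves the claim. ∎

### 5.5 Proof of Theorem 3

It suffices to consider large $n$. Write $\tau=\tau(x_0)$ and $V_h=\tau^{1/4}\nu_h^{1/2}+\nu_h^{2/3}$.

For the first claim, take $\ell_*=c(\log n/n)^{1/(2\beta+1)}$. For the second, take $L=0$ and $\ell_*=D$. In both cases put $r=(\log n/(n\ell_*))^{1/2}$. For small $c$,
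$$L\ell_*^\beta\le r,\qquad\max(\tau,r)\,\ell_*^2/D^2\le r.$$
Let $h_*$ be the largest element of $\mathcal H_n$ not exceeding $\ell_*\sqrt{\max(\tau,r)}$. Considering the cases $\tau\ge r$ and $\tau<r$ separately, we find that $r\le V_{h_*}\le Cr$. We also find that, for $h\le h_*$, the first and last terms of $r_s$ are at most $r$. Moreover, $\varepsilon_m\le n^{-1/2}\le r$.

Apply Theorem 1 with $s=4\log n$, together with Hoeffding's inequality. Outside an event of probability at most $Cn^{-3}$, we have $\Delta\le Cr$ and
$$|\hat\tau^h-\tau|\le C_0V_h\qquad\text{for all }h\in\mathcal H_n,\ h\le h_*,$$
where $C_0$ depends only on $K,\delta,B$. For these $h$, Young's inequality gives
$$|\hat V_h-V_h|\le\nu_h^{1/2}(C_0V_h)^{1/4}\le V_h/2+C\nu_h^{2/3}.$$
Hence $V_h/C_1\le\hat V_h\le C_1V_h$, with $C_1$ depending only on $C_0$.

If $\kappa\ge2C_0C_1$, the bandwidth $h_*$ passes all the comparisons defining $\hat h$, so $\hat h\ge h_*$. Consequently
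$$|\hat\tau^{\hat h}-\tau|\le\kappa\hat V_{h_*}+C_0V_{h_*}\le Cr.$$
Since $1-\tau\ge\delta/B$, it follows that $|\hat f^{\hat h}-f(x_0)|\le Cr$.

Finally, $\|\hat f^h\|_4\le C$ for each $h\in\mathcal H_n$. The exceptional event therefore contributes at most $Cn^{-3/2}\log n$ to the risk. ∎

### 5.6 Proofs of technical intermediate results

Denote by $T$ the map $\hat\tau_{m-1}\mapsto\hat\tau_m$. It is monotone, and $T\varphi(x)$ depends only on the values of $\varphi$ on $[x-h,x+h]$. Where $\varphi(x)>0$, put
$$R\varphi(x)=\frac{K_h*(\varphi P_n)(x)}{\varphi(x)},\qquad S\varphi=1-\frac{\tilde\theta}{R\varphi}.$$
For every constant $y>0$,
$$T(y\varphi)=\frac{y\varphi}{1+y\varphi-S\varphi}.\tag{13}$$

#### 5.6.1 Proof of Lemma 1

Since $T1\le1$, the iterates of the flat start decrease to a fixed point. They dominate the iterates of any other start.

Suppose that $\hat\tau_0\ge y\hat\tau_\infty$ at the observations, with $0<y\le1$. Let $t_*$ be the smallest positive value among the $\hat\tau_\infty(X_i)$; if there is none, the claim is clear. By (13), $T(y\hat\tau_\infty)\ge y'\hat\tau_\infty$ at the observations, where $y'=y/(1-(1-y)t_*)$. The iterates of $y\mapsto y'$ converge to $1$. ∎

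#### 5.6.2 Proof of Lemma 2

The Fourier transform $\hat K$ is entire. It is $O(|\omega|^{-2})$ in horizontal strips, because $K''$ is a finite measure with compact support. The function $1-\hat K$ has a double zero at the origin and no other zero in a thin strip. Define
$$\hat N=\frac{\omega^2\hat K}{1-\hat K}=\omega^2\hat K+\frac{\omega^2\hat K^2}{1-\hat K}.$$
The first term is the transform of $-K''$. The second is analytic and $O(|\omega|^{-2})$ in the strip. Shifting the contour shows that it is the transform of an exponentially decaying function. This gives $N$.

Next, $|\hat K(\omega)|\le(1+c\omega^2)^{-1}$ on the real line, so $K^{*k}(0)\le C/\sqrt k$. Convolution preserves even unimodal densities. Hence
$$\int|(K^{*k})'|=2K^{*k}(0),\qquad\int z^2|(K^{*k})'(z)|\,dz=2\int|z|K^{*k}(z)\,dz\le2\sqrt k.\qquad∎$$

#### 5.6.3 Proof of Proposition 2

We may assume that $r$ is smaller than any prescribed constant, since otherwise (7) is trivial. In particular $\lambda\le2$. Write
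$$x=x_0+td,\qquad g_0=g(x_0),\qquad\Gamma=r+\lambda t^2.$$
Condition (a) at $t=\pm1$, together with $g\ge\theta$, gives $|b|\le C\lambda$. With $b'=\theta b/g_0^2$, it follows that
$$\tau(x)=\lambda+b't+O(\Gamma).\tag{14}$$

**Step 1: a corrector for the noise.** Let $M(x)=\int(y-|x|)_+K(y)\,dy$. This function is even, nonnegative and supported in $[-1,1]$, and $M''=K-\delta_0$. Let $\xi_W$ be the restriction of $\xi$ to $W$, and put
$$\chi=\frac1{\lambda g_0}\,N_h*M_\ell*\xi_W,$$
where subscripts denote rescaling, as for $K_h$. Lemma 2 and $h^2=\lambda\ell^2$ give
$$K_h*\xi_W+g_0(K_h*\chi-\chi)=K_h*K_\ell*\xi_W.\tag{15}$$

For $F\in\{K,M,M'\}$, (5) and (b) give
$$|F_\ell*\xi_W(x)|\le Cr(1+|x-x_0|/\ell)\le C\sqrt{r\Gamma}.$$
Convolution with $N_h$ or $K_h$ preserves the first of these bounds, since $h\le\sqrt2\,\ell$. Therefore
$$|\chi|\le C\Gamma/\lambda,\qquad h|\chi'|\le C\sqrt\Gamma,\qquad|K_h*K_\ell*\xi_W|\le C\Gamma.\tag{16}$$
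Set $\sigma=b't/\lambda+\chi$. On $W$, the function $\sigma$ is bounded and $h|\sigma'|\le C\sqrt\Gamma$.

**Step 2: an expansion.** Let $|t|\le1/2$. On $[x-h,x+h]$, the function $\Gamma$ varies by at most a constant factor. By (a) and (b),
$$\big|P_n(H)-g_0|H|\big|\le Ch\sqrt\Gamma$$
for every subinterval $H$. Suppose that $\phi(x)=0$ and that $\phi$ has Lipschitz constant $\Lambda$ on $[x-h,x+h]$. Then (5) gives
$$K_h*(\phi P_n)(x)=g_0K_h*\phi(x)+O(h\Lambda\sqrt\Gamma).\tag{17}$$

Apply (17) to $\phi=\sigma-\sigma(x)$. The affine part of $\sigma$ disappears because $K$ is even. Using (15), (16) and (a), we obtain
$$\int K_h(x-y)e^{\sigma(y)-\sigma(x)}\,dP_n(y)=K_h*P_n(x)+g_0(K_h*\chi-\chi)(x)+O(\Gamma)=g(x)+O(\Gamma).$$
Now let $q\ge0$ have Lipschitz constant $\Lambda$ on $[x-h,x+h]$, with $q(x)>0$. Applying (17) to $q-q(x)$ gives
$$R(qe^\sigma)(x)=g(x)+O(\Gamma)+\frac{g_0(K_h*q-q)(x)+O(h\Lambda\sqrt\Gamma)}{q(x)}.\tag{18}$$
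The implied constants do not depend on $q$.

Let $A\ge4$ be a large constant, and put
$$z=\sqrt A\,t,\qquad\alpha=1-z^2,\qquad\eta=\sqrt{Ar}.$$
Thus $\eta$ is the bandwidth in the variable $z$. On $\{|z|<1\}$ define $\varphi_\pm=\alpha^{\mp2}e^\sigma$, and extend $\varphi_-$ by zero. We choose $A$ first and then take $r$ small.

**Step 3: the upper barrier.** Let $q=\alpha^{-2}$ and suppose $\alpha\ge4\eta$. The $\eta$-neighbourhood of $z$ lies in $(-1,1)$, and
$$|K_h*q-q|\le C\eta^2\alpha^{-4},\qquad h\Lambda\le C\eta\alpha^{-3}.$$
By (18), $R\varphi_+\le g+C(\Gamma+\eta^2\alpha^{-2})$. Hence
$$S\varphi_+\le\tau+C(\Gamma+\Delta+\eta^2\alpha^{-2}).$$

On the other hand, $\alpha^{-2}\ge e^{2At^2}$. By (14) and (16),
$$\lambda\varphi_+\ge\tau+2A\lambda t^2-C\Gamma,\qquad\varphi_+\ge c_0\alpha^{-2}\ge c_0.$$
For large $A$, we can therefore choose $a_+=\lambda+C_A(r+\Delta)$ with three properties:

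- $\tau\le a_+\varphi_+$ on $\{|z|<1\}$;
- $S\varphi_+\le a_+\varphi_+$ where $\alpha\ge4\eta$;
- $a_+\varphi_+\ge1$ where $0<\alpha<4\eta$.

Suppose that $\hat\tau_j\le(a_++y_j)\varphi_+$ on $\{|z|<1\}$. This holds for $j=0$ with $y_0=\varepsilon^+/c_0$. Where $\alpha\ge4\eta$, (13) gives
$$\hat\tau_{j+1}\le\frac{(a_++y_j)\varphi_+}{1+y_j\varphi_+}\le(a_++y_{j+1})\varphi_+,\qquad y_{j+1}=\frac{y_j}{1+c_0y_j}.$$
Where $\alpha<4\eta$, the bound holds because $\hat\tau_{j+1}\le1$. Solving the recursion gives
$$\hat\tau_m\le\big(a_++c_0^{-1}\min(\varepsilon^+,1/m)\big)\varphi_+.\tag{19}$$

**Step 4: the lower barrier.** Let $q=(1-z^2)_+^2$ and $\eta\le1/12$. In the variable $z$,
$$K_\eta*q-q=\eta^2M_\eta*q'',\qquad q''=(12z^2-4)\mathbf 1_{|z|<1}.$$
If $3/4\le|z|<1$, then $q''\ge0$ on the $\eta$-neighbourhood of $z$, and $q''\ge4/3$ on its inner half. If $|z|\le3/4$, then $q$ is bounded below. In both cases
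$$K_h*q-q\ge c\eta^2-C\eta^2q,\qquad h\Lambda\le C\eta(\alpha+\eta).$$

For large $A$ and small $r$, the quantity $\Gamma\le r+2/A$ is small. Thus
$$C\sqrt\Gamma\,\eta(\alpha+\eta)\le g_0c\eta^2+C'\Gamma q.$$
Substituting in (18) gives $R\varphi_-\ge g-C(\Gamma+\eta^2)$. Hence, on $\{|z|<1\}$,
$$S\varphi_-\ge\tau-C(\Gamma+\Delta+\eta^2).\tag{20}$$

By (14) and (20), $\min(\hat\tau_0,S\varphi_-)\ge\lambda\mu(t)-E$, where
$$\mu(t)=1+b't/\lambda-C_1t^2,\qquad E=C(Ar+\Delta+\varepsilon^-).$$
The constant $C_1$ does not depend on $A$. For large $A$ we have $\mu\in[1/2,3/2]$ and $\log\mu\ge b't/\lambda-Ct^2$. Since $\alpha^2\le e^{-2At^2}$, (16) then gives $\varphi_-\le e^{Cr/\lambda}\mu$.

If $\lambda>2E$, put $a_-=(\lambda-2E)e^{-Cr/\lambda}$. Then $a_-\varphi_-\le\min(\hat\tau_0,S\varphi_-)$ on $\{|z|<1\}$. By (13), $T(a_-\varphi_-)\ge a_-\varphi_-$. Monotonicity gives
$$\hat\tau_m\ge a_-\varphi_-\quad\text{for all }m,\qquad a_-\ge\lambda-2E-Cr.\tag{21}$$

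**Step 5: conclusion.** For $|x-x_0|\le2h$ we have $|t|\le2\sqrt r$. By (14) and (16), $\varphi_\pm\asymp1$ and $\lambda\varphi_\pm=\tau+O(r)$ there. Thus (19) and (21) prove (7). If $\lambda\le2E$, the lower half of (7) follows instead from $\hat\tau_m\ge0$ and $\tau(x)\le CE$.

Under the assumptions for (8), inequality (20) gives $S\varphi_-\ge-C(r+\Delta)$. We also have $\varphi_-\le C$. By (13), $\hat\tau_j\ge y_j\varphi_-$, where $y_0=c\varepsilon$ and
$$\frac1{y_{j+1}}=\frac{1+C(r+\Delta)}{y_j}+C.$$
Hence $1/y_m\le Ce^{Cm(r+\Delta)}(1/\varepsilon+m)$. Since $\varphi_-(x_0)\ge c$, this proves (8). ∎
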